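# Anderson Acceleration without a Coefficient Assumption: Local Convergence from Generic Starts below a Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard local theory of Anderson acceleration, including its extension to nonsmooth algorithms that identify an active manifold, assumes that the mixing coefficients stay bounded. We prove this bound for the unmodified method, for generic starting points and for memory below a threshold. Let the iteration mapping have Jacobian $B$ at its fixed point, with a remainder of order greater than one. Suppose that $B$ is a contraction on its eventual range, and that the memory is smaller than the degree of the minimal polynomial of $B$ on that subspace. Then, from every nearby starting point outside a cusp of vanishing relative volume, the coefficients are unique and bounded and the iterates converge R-linearly. For the proximal gradient method on a convex problem, at a nondegenerate minimizer with an active manifold and quadratic growth, the contraction property is automatic. In that case the threshold is the dimension of the manifold when the nonzero eigenvalues of $B$ are simple. An example shows that neither the exceptional set nor the restriction on the memory can be removed from the theorem.

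## 1 Introduction

Many algorithms for a nonsmooth problem $\min_{x\in\mathbb R^n}F(x)$ repeat a single mapping $H$, and so solve the equation

$$x=H(x).\tag{1}$$

Anderson acceleration [1] with memory $m$ forms its next iterate as an affine combination of the last $m+1$ values of $H$. The coefficients $\alpha^k$ minimize the norm of the same combination of residuals.

Toth and Kelley [17] proved local R-linear convergence for smooth contractions under the hypothesis that $\|\alpha^k\|_1$ is bounded. Chen and Kelley [5] weakened the smoothness requirement. Li, Bai, Wang and Wang [13] carried the theory over to nonsmooth optimization, by showing that an algorithm which identifies an active manifold has a locally smooth iteration mapping. They keep the hypothesis on the coefficients, report that it holds in their experiments, and leave its proof open.

This hypothesis concerns the output of the algorithm, so it cannot be checked from the problem. It is unnecessary for $m=1$ and small contraction factors [17]. For $m\ge2$, the analyses known to us take one of two routes. Some impose a condition on the run, such as bounded coefficients [3, 5, 8, 13, 17] or lower bounds on the angles between residual differences [15]. Others change the method by regularization, restarts, or a cap on the coefficients [6, 9, 11, 16]. Some qualification is unavoidable: Lerman and Zhang [11, Proposition S7.2] give a scalar contraction for which the coefficients are not unique and a bad selection diverges.

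**Contributions.** We analyze the unmodified method, with no hypothesis on the run. Let $B$ be the Jacobian of $H$ at the fixed point, and let $\nu$ be the degree of the minimal polynomial of $B$ on $\mathcal T=\operatorname{range}(B^n)$.

* Suppose that the linearization error has order $1+\delta$ for some $\delta>0$, that $B$ is a contraction on $\mathcal T$, and that $m<\nu$. Then the coefficients are bounded and the method converges R-linearly from all nearby starts outside a cusp around an algebraic cone (Theorem 4.1). The matrix $B$ may be singular, as it must be when $H$ maps into a manifold of lower dimension.
* Such runs never terminate and converge no faster than $e^{-Ck^2}$. If $B$ is symmetric positive definite on $\mathcal T$, they have a strictly better convergence factor than the unaccelerated iteration (Corollary 4.4).
* The hypotheses on $H$ hold for the proximal point algorithm (PPA), the proximal gradient algorithm (PGA) and Douglas–Rachford splitting (DRS) on convex problems with an active manifold, nondegeneracy and quadratic growth (Theorem 5.1). For locally affine contractions, the coefficient bound holds for every memory and every nearby start (Corollary 3.3).

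| Work | Method | Hypothesis on the run | Starting points |
|---|---|---|---|
| [5, 13, 17] | unmodified | bounded coefficients | nearby |
| [15] | unmodified | angle bounds | nearby |
| [6, 9, 11, 16] | restarted, capped or regularized | enforced by the method | nearby |
| This paper | unmodified, $m<\nu$ | none | nearby, outside a cusp |

*Table 1: Local results for nonlinear mappings with $m\ge2$.*

The proof has two ingredients. First, the coefficients are bounded as long as each new residual is smaller, by a fixed factor, than the preceding mixed residual. Near the solution this can fail only when a least-squares step is so successful that the mixed residual drops to the size of the nonlinear error. Second, such a success cannot come suddenly. Proposition 3.2 shows that it must be preceded by a long stretch of fast convergence, and that stretch has already made the nonlinear error negligible.

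## 2 Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\mathcal B_x(\rho)$ is the closed ball of radius $\rho$ about $x$. We write $\operatorname{vol}(v_1,\dots,v_j)$ for the square root of the Gram determinant. It equals the distance from any one of the vectors to the span of the others, multiplied by the volume of the others. In particular, unit vectors have volume at most one, and each of them lies at distance at least $\operatorname{vol}(v_1,\dots,v_j)$ from the span of the others.

### 2.1 Anderson acceleration

Let $m\ge1$ and $m_k=\min(m,k)$. We call $W_k=\{k-m_k,\dots,k\}$ the $k$th *window*.

> **Algorithm 1 (Anderson acceleration).** Choose $x^0$. For $k=0,1,\dots$:
>
> 1. Put $r^k=H(x^k)-x^k$, and stop if $r^k=0$.
> 2. Let $\alpha^k$ minimize $\|\sum_{i\in W_k}\alpha_ir^i\|$ subject to $\sum_{i\in W_k}\alpha_i=1$.
> 3. Put $x^{k+1}=\sum_{i\in W_k}\alpha^k_iH(x^i)$.

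Define the mixed residual, the gain [8], and the residual direction by

$$y^k=\sum_{i\in W_k}\alpha_i^kr^i,\qquad \theta_k=\frac{\|y^k\|}{\|r^k\|}\le1,\qquad u^k=\frac{r^k}{\|r^k\|}.$$

The vector $y^k$ is the projection of the origin onto the affine hull of the stored residuals. This gives the standard relation (see [9, 11])

$$\langle y^k,r^i\rangle=\|y^k\|^2\qquad(i\in W_k).\tag{2}$$

We call the window $W_k$ *independent* if the vectors $r^i$, $i\in W_k$, are linearly independent. In that case $\alpha^k$ is unique and $y^k\ne0$.

**Assumption 2.1.** The point $x^*$ solves (1), and a matrix $B$ satisfies the following.

(i) There are $L,\rho>0$ and $\delta\in(0,1]$ such that
$$\|H(x)-x^*-B(x-x^*)\|\le L\|x-x^*\|^{1+\delta}\qquad\text{on }\mathcal B_{x^*}(\rho).$$

(ii) The restriction $B_{\mathcal T}$ of $B$ to $\mathcal T=\operatorname{range}(B^n)$ has norm $\gamma<1$.

Every $\mathcal C^2$ local contraction satisfies this assumption. The operator $B_{\mathcal T}:\mathcal T\to\mathcal T$ is always invertible, and we denote the degree of its minimal polynomial by $\nu$. If $B$ is diagonalizable, $\nu$ is the number of its distinct nonzero eigenvalues.

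### 2.2 Active manifolds

A closed proper convex function $g$ admits a $\mathcal C^3$ *active manifold* $\mathcal M$ at $x^*$ [12] if:

* $\mathcal M$ is a $\mathcal C^3$ manifold around $x^*$, and the restriction of $g$ to it is $\mathcal C^3$;
* the affine hull of $\partial g(x^*)$ is a translate of the normal space to $\mathcal M$ at $x^*$;
* $\partial g$ is continuous at $x^*$ relative to $\mathcal M$.

We use the following known consequence of identification and sensitivity analysis [7, 10, 14].

**Lemma 2.2.** Let $g$ and $\mathcal M$ be as above, let $\beta>0$, and let $v\in\operatorname{rint}\partial g(x^*)$. Near $x^*+\beta v$, the mapping $\operatorname{prox}_{\beta g}$ is $\mathcal C^2$ and takes values in $\mathcal M$. Its Jacobian $\Pi$ at that point is symmetric, satisfies $0\preceq\Pi\preceq I$, and has the tangent space $T_{\mathcal M}(x^*)$ as its range.

## 3 Coefficients and gains of Anderson acceleration

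Fix $q\in(0,1)$. We say that step $i$ is *$q$-contractive* if

$$0<\|r^{i+1}\|\le q\|y^i\|.$$

Such a step keeps the new residual away from the affine hull of the stored ones. Nonstagnation plays a similar role in the comparison with GMRES in [18].

**Lemma 3.1.** The following statements hold for any run of Algorithm 1.

(i) If steps $k-m_k,\dots,k-1$ are $q$-contractive, then $\alpha^k$ is unique and
$$\|\alpha^k\|_1\le M(q):=2\Big(\frac2{1-q}\Big)^m.$$

(ii) If step $k-1$ is $q$-contractive, then $\alpha^k_k\ge(1-q)/2$. Moreover, the distance $d_k$ from $u^k$ to $\operatorname{span}\{u^{k-m_k},\dots,u^{k-1}\}$ satisfies
$$(1-q)\theta_k\le d_k\le\frac{2}{1-q}\,\theta_k.$$

(iii) If step $a$ is $q$-contractive and $a\le b\le a+m$, then
$$\operatorname{dist}\big(y^a,\operatorname{span}\{y^{a+1},\dots,y^b\}\big)\ge\frac{1-q}2\,\theta_a\|y^a\|.$$

*Proof.* (i) For $k-m_k\le a<k$, put $w^a=y^a/\|y^a\|^2$. By (2), $\langle w^a,r^i\rangle=1$ for $k-m_k\le i\le a$. The vectors $r^{a+1},\dots,r^k$ and $y^k$ all have norm at most $q\|y^a\|$, so their inner products with $w^a$ lie in $[-q,q]$. Pairing $y^k$ with $w^a$ and using $\sum_i\alpha_i^k=1$, we get

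$$\sum_{i=a+1}^k\alpha_i^k\big(1-\langle w^a,r^i\rangle\big)=1-\langle w^a,y^k\rangle.\tag{3}$$

These equations form a triangular system with nonzero diagonal. Since $y^k$ is unique, so is $\alpha^k$.

Let $S_a=1+\sum_{i>a}|\alpha^k_i|$. By (3), $(1-q)|\alpha^k_{a+1}|\le(1+q)S_{a+1}$, and hence $S_a\le2S_{a+1}/(1-q)$. The bound follows from $S_k=1$ and $|\alpha^k_{k-m_k}|\le S_{k-m_k}$.

(ii) Equation (3) with $a=k-1$ uses only step $k-1$. It gives $\alpha_k^k\ge(1-q)/(1+q)$. The upper bound on $d_k$ follows because $\|y^k\|\ge\alpha_k^kd_k\|r^k\|$.

For the lower bound, let $p=\sum_ic_ir^i$ be the orthogonal projection of $r^k$ onto the span of $r^{k-m_k},\dots,r^{k-1}$. Then
$$\Big|\sum_ic_i\Big|=|\langle w^{k-1},p\rangle|\le\frac{\|r^k\|}{\|y^{k-1}\|}\le q.$$
The vector $(r^k-p)/(1-\sum_ic_i)$ is an affine combination of the stored residuals. Therefore $\|y^k\|\le d_k\|r^k\|/(1-q)$.

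(iii) Each of the windows $W_{a+1},\dots,W_b$ contains both $a$ and $a+1$. By (2), the vector $v=r^a-r^{a+1}$ is orthogonal to $y^{a+1},\dots,y^b$. It also satisfies $\langle v,y^a\rangle\ge(1-q)\|y^a\|^2$ and $\|v\|\le2\|r^a\|$. ∎

Part (ii) compares a residual with its predecessors, and part (iii) compares a mixed residual with its successors. The next condition links the two.

For $\sigma\in(0,1]$, call a run *$(q,\sigma)$-regular on $[\ell,k]$* if steps $\ell,\dots,k-1$ are $q$-contractive and

$$\Big\|\sum_{i=a}^bc_ir^{i+1}\Big\|\ge\sigma\Big\|\sum_{i=a}^bc_iy^i\Big\|\tag{4}$$

for all real $c_i$ and all $\ell\le a\le b\le\min(a+m,k-1)$.

**Proposition 3.2 (Small gains cannot appear suddenly).** Let a run be $(q,\sigma)$-regular on $[\ell,k]$, and put $c=\sigma(1-q)/2$.

(i) For $\ell+m<j\le k$, the window $W_j$ is independent and
$$\theta_j\ge c^{m+1}\,\theta_{j-m-1}\cdots\theta_{j-2}.\tag{5}$$

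(ii) For $\ell\le a\le b\le k-m$,
$$\theta_b\ge c^{\,m+2(b-a)}\,\theta_a\theta_{a+1}\cdots\theta_{a+m}.\tag{6}$$

*Proof.* Put $V_j=\operatorname{vol}(u^{j-m},\dots,u^j)$ and $U_j=\operatorname{vol}(u^{j-m+1},\dots,u^j)$.

(i) Let $j-m\le i<j$. Apply (4) to the indices $i-1,\dots,j-1$, and then apply Lemma 3.1(iii). Since $\|y^{i-1}\|\ge\|r^i\|$, we obtain

$$\operatorname{dist}\big(u^i,\operatorname{span}\{u^{i+1},\dots,u^j\}\big)\ge c\,\theta_{i-1}.\tag{7}$$

Multiplying these bounds gives $V_j\ge c^m\theta_{j-m-1}\cdots\theta_{j-2}>0$. By Lemma 3.1(ii), $\theta_j\ge c\,d_j\ge cV_j$, which proves (5).

(ii) The case $a=b$ is trivial, so let $a<b$. For $\ell+m<j\le k$, compute $V_j$ in two ways, by removing its newest vector and by removing its oldest vector. Lemma 3.1(ii) and (7) give

$$c^{-1}\theta_jU_{j-1}\ \ge\ d_jU_{j-1}=V_j\ \ge\ c\,\theta_{j-m-1}U_j.$$

Hence the quantity

$$Q_j=\frac{\theta_{j-m}\cdots\theta_j}{U_j}$$

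satisfies $Q_j\ge c^2Q_{j-1}$. It follows that $Q_{b+m}\ge c^{2(b-a)}Q_{a+m}$.

Since $U_{a+m}\le1$, we have $Q_{a+m}\ge\theta_a\cdots\theta_{a+m}$. On the other hand, Lemma 3.1(ii) gives
$$U_{b+m}\ge d_{b+1}\cdots d_{b+m}\ge c^m\theta_{b+1}\cdots\theta_{b+m},$$
so $Q_{b+m}\le c^{-m}\theta_b$. Combining the three inequalities proves (6). ∎

For locally affine mappings these estimates already settle the question.

**Corollary 3.3.** Suppose that $H(x)=x^*+B(x-x^*)$ near $x^*$. Let $\mathcal S$ be a $B$-invariant subspace on which $B$ has norm at most $q<1$, and let $u=x^0-x^*\in\mathcal S$ be sufficiently small.

(i) For every $m$, and until the algorithm stops, $\alpha^k$ is unique, $\|\alpha^k\|_1\le M(q)$, and $\|r^{k+1}\|\le q\|r^k\|$.

(ii) If $B$ is invertible on $\mathcal S$ and $u,Bu,\dots,B^mu$ are linearly independent, then every window is independent.

*Proof.* By induction, $x^{k+1}-x^*\in\mathcal S$ and $(B-I)(x^{k+1}-x^*)=By^k$. Thus $\|x^{k+1}-x^*\|\le\|r^0\|/(1-q)$, the iterates remain where $H$ is affine, and $r^{k+1}=By^k$. Statement (i) follows from Lemma 3.1(i).

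For (ii), note that $r^0,Br^0,\dots,B^mr^0$ are independent, because $r^0=(B-I)u$. The newest coefficient is nonzero by Lemma 3.1(ii). By induction, $r^k=p_k(B)r^0$ with $\deg p_k=k$ for $k\le m$, so $W_0,\dots,W_m$ are independent.

Now let $k>m$ and suppose that $W_0,\dots,W_{k-1}$ are independent. Then the run is regular on $[0,k]$, with $\sigma$ the least singular value of $B$ on $\mathcal S$. By Proposition 3.2(i), $W_k$ is independent. ∎

## 4 Local convergence without the coefficient assumption

**Theorem 4.1.** Let Assumption 2.1 hold, let $1\le m<\nu$, and fix $\hat\gamma\in(\gamma,1)$. There are a nonzero homogeneous polynomial $P$ and constants $\kappa,t_0>0$ such that the following statements hold for Algorithm 1 whenever $x^0$ belongs to

$$\mathcal G=\{x^*+tu:\ \|u\|=1,\ 0<t\le t_0,\ |P(u)|\ge t^\kappa\}.$$

(i) Every window is independent. In particular, the coefficients are unique and the algorithm does not stop.

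(ii) The iterates stay in $\mathcal B_{x^*}(\rho)$ and converge R-linearly to $x^*$. For all $k\ge k_0$,
$$\|\alpha^k\|_1\le2\Big(\frac2{1-\hat\gamma}\Big)^m\qquad\text{and}\qquad\|r^{k+1}\|\le\hat\gamma\|r^k\|.$$
Here $k_0=0$ if $\|B\|<\hat\gamma$, and $k_0=(n+2)(m+1)$ in general.

(iii) $\|r^{k+1}\|\le(\gamma+o(1))\,\theta_k\|r^k\|$ as $k\to\infty$.

(iv) $\|r^k\|\ge e^{-Ck^2}$ for all large $k$, where $C$ does not depend on $x^0$.

Moreover, there is $\omega>0$ such that the fraction of $\mathcal B_{x^*}(t)$ lying outside $\mathcal G$ is $O(t^\omega)$ as $t\to0$. The polynomial $P$ is nonzero at every $u\in\mathcal T$ for which $u,Bu,\dots,B^mu$ are linearly independent.

Statement (iii) is the gain estimate of [8] with its higher-order terms absorbed into the leading one.

We prepare the proof with two lemmas. Take $x^*=0$. The spectral radius of $B$ is at most $\gamma$, so $I-B$ is invertible. After decreasing $\rho$, there is $C_0$ such that

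$$\|x\|+\|H(x)\|\le C_0\|H(x)-x\|\qquad(\|x\|\le\rho).\tag{8}$$

Let $A$ be the linear map that equals $B$ on $\mathcal T$ and $\gamma I$ on $\mathcal T^\perp$. Its singular values lie in $[2\sigma,\gamma]$ for some $\sigma>0$. Put $K=(n+1)(m+1)$.

The first lemma replaces the possibly singular matrix $B$ by $A$.

**Lemma 4.2.** For every $M$ there are $C_1,s_0>0$ with the following property. Suppose that $k\ge K$, and that $\|x^i\|\le\rho$, $\|\alpha^i\|_1\le M$ and $\|r^i\|\le s\le s_0$ for $k-K\le i\le k$. Then $\|x^{k+1}\|\le\rho$ and
$$\|r^{k+1}-Ay^k\|\le C_1s^{1+\delta}.$$

*Proof.* Put $i_0=k-K+m$ and $e^i=H(x^i)-Bx^i$. For $i_0\le i\le k$, (8) gives $\|x^{i+1}\|\le MC_0s$, which is at most $\rho$ if $s_0$ is small. Substituting Step 3 of the algorithm into $r^{i+1}=(B-I)x^{i+1}+e^{i+1}$ yields

$$r^{i+1}=By^i+e^{i+1}-\sum_{j\in W_i}\alpha^i_je^j=By^i+O(s^{1+\delta}).\tag{9}$$

We claim that, for $0\le j\le n$,
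$$\operatorname{dist}\big(y^i,\operatorname{range}B^j\big)=O(s^{1+\delta})\qquad\text{if }\ i_0+j(m+1)\le i\le k.$$
This is trivial for $j=0$. If it holds for $j$, then (9) places the corresponding residuals $r^{i+1}$ within $O(s^{1+\delta})$ of $\operatorname{range}B^{j+1}$. A mixed residual is a bounded combination of $m+1$ consecutive residuals, so the claim holds for $j+1$.

Taking $j=n$ gives $\operatorname{dist}(y^k,\mathcal T)=O(s^{1+\delta})$. Since $A=B$ on $\mathcal T$, the lemma follows from (9). ∎

The second lemma controls any fixed number of initial steps. Hats denote the run of Algorithm 1 for the linear mapping $x\mapsto Bx$, started at $u$. That run satisfies $\hat r^{i+1}=B\hat y^i$, so the same induction shows that $\hat y^i\in\mathcal T$ for $i\ge K$.

**Lemma 4.3.** Let $m<\nu$ and fix an integer $k_1$. There is a nonzero homogeneous polynomial $P$ with the last property in Theorem 4.1 such that the following holds. For each $\eta\in(0,\delta/4)$ there are $\kappa,t_0>0$ for which, whenever $x^0=tu\in\mathcal G$ and $k\le k_1$, the window $W_k$ is independent and

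$$\begin{gathered}\|x^k\|\le t^{1-\eta},\qquad t^{1+\eta}\le\|y^k\|\le\|r^k\|\le t^{1-\eta},\\ \|r^k-t\hat r^k\|+\|y^k-t\hat y^k\|\le t^{1+\delta-\eta}.\end{gathered}\tag{10}$$

*Proof.* For a window whose residuals have Gram matrix $G$, put $D=\det G$ and $E=\mathbf 1^T\operatorname{adj}(G)\mathbf 1$. If $D\ne0$, then $E>0$ and

$$\alpha=\operatorname{adj}(G)\mathbf 1/E,\qquad\|y\|^2=D/E.\tag{11}$$

We construct homogeneous polynomials $P_k$, starting from $P_{-1}=1$, with two properties:

* $P_k(u)\ne0$ exactly when the windows $W_0,\dots,W_k$ of the linear run are independent;
* on that set, $\hat x^0,\dots,\hat x^{k+1}$ are polynomials in $u$ divided by powers of $P_k$.

Given $P_{k-1}$, the quantities $D$ and $E$ of the window $W_k$ are polynomials divided by powers of $P_{k-1}$. Their numerators are homogeneous, because the linear run scales with $u$. Let $P_k$ be the product of $P_{k-1}$ and these two numerators. Both properties then follow from (11).

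Let $P$ be $P_{k_1}$, scaled so that $|P|\le1/2$ on the unit sphere. By Corollary 3.3(ii) with $\mathcal S=\mathcal T$, we have $P(u)\ne0$ whenever $u\in\mathcal T$ and $u,Bu,\dots,B^mu$ are independent. Such a vector exists, since some vector has the same minimal polynomial as $B_{\mathcal T}$ and $m<\nu$.

Write $p=|P(u)|$ for a unit vector $u$. Below, $C$ denotes an exponent, independent of $t$, $u$ and $\kappa$, that is enlarged finitely many times. In the linear run up to step $k_1$, the iterates, the residuals, $D^{\pm1}$ and $E^{\pm1}$ are polynomials divided by powers of $P$. They are therefore bounded by $p^{-C}$, and (11) gives $\|\hat y^k\|\ge p^C$. Since $p\ge t^\kappa$, every quantity $t^\delta p^{-C}$ that occurs can be made arbitrarily small by decreasing $\kappa$ and $t_0$.

Suppose that $\|x^i/t-\hat x^i\|\le t^\delta p^{-C}$ for $i\le k$, as is true for $k=0$. By Assumption 2.1(i), $H(x^i)/t$ and $r^i/t$ also differ from their linear counterparts by at most $t^\delta p^{-C}$. The same holds for $D$, $E$ and $\operatorname{adj}(G)$ computed from the scaled residuals, because these are polynomials in the residuals. In particular, $D$ and $E$ change by less than half their values. Thus $W_k$ is independent, and by (11) the same error bound holds for $\alpha^k$, $y^k/t$ and $x^{k+1}/t$.

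This proves the error bound up to step $k_1$. Choosing $\kappa$ with $C\kappa\le\eta/2$, and then decreasing $t_0$, gives (10). ∎

*Proof of Theorem 4.1.* Choose $\zeta>0$ such that

$$(2m+1)\zeta\le\frac\delta4,\qquad(1+2\zeta)^K\le\frac{1+\delta}{1+3\delta/4},\tag{12}$$

and put
$$N=\big\lceil(m+1)2^{m+1}/\zeta\big\rceil,\qquad k_1=2K+(N+2)(m+1).$$

Let $\varepsilon\in(0,1)$ be small. It will be decreased finitely many times, independently of $k$ and $x^0$. Consider the following statement.

> $\mathrm I(k)$: We have $\|r^K\|\le\varepsilon$, and $\|x^i\|\le\rho$ for $i\le k$. For $K\le i<k$, we have $r^i\neq0$,
> $$\theta_i\ge\|r^i\|^\zeta,\qquad\text{and}\qquad\|r^{i+1}-Ay^i\|\le\|r^i\|^{1+\delta/2}.$$

Steps 1–3 show that $\mathrm I(k)$ implies $\mathrm I(k+1)$ for $k\ge k_1$. Step 4 verifies $\mathrm I(k_1)$.

*Step 1: the run is $(\hat\gamma,\sigma)$-regular on $[K,k]$.* For $K\le i<k$, statement $\mathrm I(k)$ gives

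$$\|r^{i+1}-Ay^i\|\le\|r^i\|^{\delta/2-\zeta}\,\|y^i\|.\tag{13}$$

For small $\varepsilon$, induction on $i$ shows that the residual norms decrease and that

$$\|r^i\|^{1+2\zeta}\le\sigma\|y^i\|\le\|r^{i+1}\|\le\hat\gamma\|y^i\|.\tag{14}$$

So these steps are $\hat\gamma$-contractive.

To prove (4), let $K\le a\le b\le\min(a+m,k-1)$. By (12) and (14), $\theta_i\ge\|r^a\|^{2\zeta}$ for $a\le i\le b$. By Lemma 3.1(iii), the unit vectors $y^i/\|y^i\|$, $a\le i\le b$, have volume at least
$$v=\Big(\frac{1-\hat\gamma}2\Big)^m\|r^a\|^{2m\zeta}.$$
Hence every combination $z=\sum_{i=a}^bc_iy^i$ satisfies $|c_i|\,\|y^i\|\le\|z\|/v$ for each $i$. From (13) and (12),

$$\Big\|\sum_{i=a}^bc_ir^{i+1}-Az\Big\|\le(m+1)\Big(\frac2{1-\hat\gamma}\Big)^m\varepsilon^{\delta/4}\|z\|\le\sigma\|z\|$$

for small $\varepsilon$. Since $\|Az\|\ge2\sigma\|z\|$, inequality (4) follows.

*Step 2: the next gain is not too small.* The constants $c_1,c_2,c_3>0$ below depend only on $c$, $m$ and $N$.

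Fix $b$ with $k-2m\le b\le k-m$. Apply (6) with $a=b-j(m+1)$ for $j=1,\dots,N$, and multiply the $N$ inequalities. The blocks of gains on their right-hand sides are disjoint and adjacent. Since $\theta_i\ge\|r^{i+1}\|/\|r^i\|$,

$$\theta_b^N\ge c_1\prod_{i=b-N(m+1)}^{b-1}\theta_i\ge c_1\frac{\|r^b\|}{\|r^{b-N(m+1)}\|}\ge c_1\|r^k\|.$$

Put $\pi_j=\theta_{k-2m}\cdots\theta_j$. Then $\pi_{k-m}\ge c_2\|r^k\|^{(m+1)/N}$. For $k-m<j\le k$, inequality (5) gives $\pi_j\ge c^{m+1}\pi_{j-1}^2$. Therefore, for small $\varepsilon$,

$$\theta_k\ge\pi_k\ge c_3\|r^k\|^{(m+1)2^m/N}\ge c_3\|r^k\|^{\zeta/2}\ge\|r^k\|^\zeta.$$

*Step 3: the next error is small.* By Step 1 and Lemma 3.1(i), $\|\alpha^i\|_1\le M(\hat\gamma)$ for $K+m\le i\le k$. We may thus apply Lemma 4.2 with $s=\|r^{k-K}\|$. It gives $\|x^{k+1}\|\le\rho$. Together with (14) and (12), it also gives

$$\|r^{k+1}-Ay^k\|\le C_1\|r^{k-K}\|^{1+\delta}\le C_1\|r^k\|^{1+3\delta/4}\le\|r^k\|^{1+\delta/2}$$

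for small $\varepsilon$. This proves $\mathrm I(k+1)$, and $\varepsilon$ is now fixed.

*Step 4: the initial phase.* Apply Lemma 4.3 with $\eta=\zeta/4$, and take $t_0$ so small that $t_0^{1-\eta}\le\min(\varepsilon,\rho)$. For $K\le i<k_1$ we have $\hat r^{i+1}=A\hat y^i$. Hence (10) gives

$$\theta_i\ge t^{2\eta}\ge\|r^i\|^\zeta$$

and, after decreasing $t_0$ again,

$$\|r^{i+1}-Ay^i\|\le2t^{1+\delta-\eta}\le t^{(1+\eta)(1+\delta/2)}\le\|r^i\|^{1+\delta/2}.$$

So $\mathrm I(k_1)$ holds for $x^0\in\mathcal G$, and therefore $\mathrm I(k)$ holds for all $k\ge k_1$.

*Step 5: the conclusions.* Statement (i) follows from Lemma 4.3 and Proposition 3.2(i). Statement (ii), with the general value of $k_0$, follows from (14), (8) and Lemma 3.1(i).

If $\|B\|<\hat\gamma$, then (10) gives $\|r^{i+1}-By^i\|\le2t^{\delta-2\eta}\|y^i\|$ for $i<K$. For small $t_0$ these steps are $\hat\gamma$-contractive too, so we may take $k_0=0$.

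Statement (iii) follows from (13). For (iv), inequality (6) with $a=K$ bounds $\theta_b$ below by a positive multiple of $c^{2b}$, and (14) gives $\|r^{b+1}\|\ge\sigma\theta_b\|r^b\|$.

Finally, let $t\le t_0$. By homogeneity, every nonzero $x\in\mathcal B_0(t)\setminus\mathcal G$ satisfies $|P(x/t)|<t^\kappa$. For a nonconstant polynomial $P$, the set $\{z:\|z\|\le1,\ |P(z)|\le s\}$ has volume $O(s^{1/\deg P})$ [4]. We may therefore take $\omega=\kappa/\deg P$. ∎

By (13), the nonlinear error is negligible even in comparison with the mixed residual. Arguments designed for affine mappings can then be applied directly. The next proof adapts the two-step argument of Garner, Lerman and Zhang [9], whose nonlinear result requires a cap on the coefficients.

**Corollary 4.4.** In Theorem 4.1, suppose also that $B_{\mathcal T}$ is symmetric positive definite. Then, for $x^0\in\mathcal G$,
$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\frac{\gamma}{\big(1+(1-\gamma)^2\big)^{1/4}}<\gamma.$$
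Here $\gamma$ equals the spectral radius of $B$, which is the local convergence factor of the unaccelerated iteration.

*Proof.* The matrix $A$ is symmetric with spectrum in $(0,\gamma]$, and $r^{k+1}=Ay^k+o(\|y^k\|)$. Put $\tau=\|r^k-y^k\|/\|y^k\|$. By (2),
$$\|y^k\|=\frac{\|r^k\|}{\sqrt{1+\tau^2}}\le\frac{\gamma+o(1)}{\sqrt{1+\tau^2}}\,\|y^{k-1}\|.$$

Both $r^{k+1}$ and $(2r^{k+1}-\gamma r^k)/(2-\gamma)$ are admissible combinations at step $k+1$. Since $\|2A-\gamma I\|\le\gamma$,
$$\|y^{k+1}\|\le\Big(\gamma\min\Big\{1,\frac{1+\tau}{2-\gamma}\Big\}+o(1)\Big)\|y^k\|.$$

Apart from the $o(1)$ terms, the product of the two factors is largest at $\tau=1-\gamma$, where it equals $\gamma^2/\sqrt{1+(1-\gamma)^2}$. The claim follows from (14) and (8). ∎

**Remark 4.5.** A starting point produced by many unaccelerated steps may be nearly aligned with an eigenvector of $B$, and need not lie in $\mathcal G$. One random perturbation corrects this with high probability. If $\|z-x^*\|\le s$ and $\xi$ is uniform in the unit ball, then $z+s\xi\in\mathcal G$ with probability $1-O(s^\omega)$.

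## 5 Anderson-accelerated proximal algorithms and DRS

Consider $F=f+g$, where $f$ is convex with an $L_f$-Lipschitz gradient and $g$ is closed, proper and convex. For $0<\beta<1/L_f$ and $0<\lambda<2$, define

$$\begin{aligned}H_{\rm PGA}(x)&=\operatorname{prox}_{\beta g}\big(x-\beta\nabla f(x)\big),\\ H_{\rm DRS}(z)&=z+\lambda\big[\operatorname{prox}_{\beta g}\big(2\operatorname{prox}_{\beta f}(z)-z\big)-\operatorname{prox}_{\beta f}(z)\big].\end{aligned}$$

PPA is the case $f=0$ of PGA, with any $\beta>0$. A minimizer $x^*$ of $F$ is a fixed point of $H_{\rm PGA}$, and $z^*=x^*+\beta\nabla f(x^*)$ is a fixed point of $H_{\rm DRS}$.

**Theorem 5.1.** Suppose that $f$ is $\mathcal C^3$ near $x^*$, that $g$ admits a $\mathcal C^3$ active manifold $\mathcal M$ at $x^*$, and that $0\in\operatorname{rint}\partial F(x^*)$. Suppose also that $F(x)\ge F(x^*)+\frac\mu2\|x-x^*\|^2$ near $x^*$ for some $\mu>0$.

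(i) Both mappings satisfy Assumption 2.1 at their fixed points, with $\delta=1$, $\|B\|<1$, and $B$ diagonalizable. Hence Theorem 4.1 applies, with $k_0=0$ for $\hat\gamma\in(\|B\|,1)$, whenever $m$ is less than the number $\nu$ of distinct nonzero eigenvalues of $B$.

(ii) For PGA, $\mathcal T=T_{\mathcal M}(x^*)$. Thus $\nu\le\dim\mathcal M$, with equality when the nonzero eigenvalues are simple. If $f=0$ or $g$ is polyhedral, and $m<\nu$, then Corollary 4.4 also applies.

(iii) If $f$ is quadratic and $g$ is polyhedral, then for both mappings Corollary 3.3(i) holds for every $m$ and every sufficiently close starting point.

*Proof.* Let $\Pi$ be the Jacobian of $\operatorname{prox}_{\beta g}$ at $x^*-\beta\nabla f(x^*)$, and put $S=\nabla^2f(x^*)$. Both mappings are $\mathcal C^2$ near their fixed points. This follows from Lemma 2.2 and from the inverse function theorem applied to $I+\beta\nabla f$.

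For PGA, $B=\Pi(I-\beta S)$ and $I-\beta S\succ0$. So $B$ is similar to a symmetric matrix and has range $T_{\mathcal M}(x^*)$, which therefore equals $\mathcal T$. The proximal gradient inequality [2, Lemma 2.3] gives
$$2\beta\big(F(H(x))-F(x^*)\big)\le\|x-x^*\|^2-\|H(x)-x^*\|^2.$$
With quadratic growth, this yields $\|B\|\le(1+\beta\mu)^{-1/2}<1$.

If $f=0$, then $B=\Pi$. If $g$ is polyhedral, then $\Pi$ is the orthogonal projection onto $\mathcal T$. In both cases $B_{\mathcal T}$ is symmetric positive definite.

For DRS, $B=(1-\frac\lambda2)I+\frac\lambda2R_gR_f$, where $R_g=2\Pi-I$ and $R_f=2(I+\beta S)^{-1}-I$. We have $\|R_g\|\le1$ and $0\prec R_f\preceq I$. So $B$ is similar to a symmetric matrix, and $\|B\|\le1$.

Suppose that $\|Bv\|=\|v\|$. Strict convexity of the norm gives $R_gR_fv=v$. This forces $R_fv=v$, and then $R_gv=v$. Thus $Sv=0$ and $\Pi v=v$, so $v$ is fixed by the PGA Jacobian, and $v=0$. Hence $\|B\|<1$. This proves (i) and (ii).

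In case (iii) both mappings are piecewise affine. Since they are also smooth near their fixed points, they are affine there, and Corollary 3.3 applies with $\mathcal S=\mathbb R^n$. ∎

**Remark 5.2.** Under their active manifold and nondegeneracy hypotheses, Li et al. [13, Sections 3–5] establish $\mathcal C^2$ smoothness for the proximal linear algorithm, for cyclic proximal coordinate descent, and for DRS with weakly convex $g$. If their local contraction assumption is kept, Theorem 4.1 removes their coefficient assumption in each of these cases, for $m<\nu$ and $x^0\in\mathcal G$.

## 6 An example on the role of the hypotheses

Let $\lambda=(1-\sqrt5)/2$, so that $\lambda^2=\lambda+1$, and consider

$$H(s,z)=(\lambda s,\ \lambda z+s^2).$$

Assumption 2.1 holds at the origin with $\rho=1$, $B=\lambda I$ and $\nu=1$. Take $m\ge2$ and $x^0=(s,hs)$, with $h$ fixed and $s\ne0$ small. Write the first coordinate of $x^2$ as $\epsilon s$.

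Represent a residual $r=(r_1,r_2)$ by the linear coordinates
$$a=\frac{r_1}{(\lambda-1)s},\qquad b=\frac{r_2-hr_1}{s^2}.$$
Direct substitution gives
$$r^0=(1,1),\qquad r^1=(\lambda,2\lambda),\qquad r^2=(\epsilon,\ -\lambda^2+2\epsilon+\epsilon^2).$$

The line through $r^0$ and $r^1$ is the zero set of $\phi(a,b)=b-(\lambda+2)a+\lambda^2$. Minimizing the original Euclidean norm on this line gives
$$\epsilon=\frac{\lambda^3s\,w}{(\lambda-1)^2+w^2},\qquad\text{where }w=h(\lambda-1)+s(\lambda+2).$$

For small $s\ne0$, we have $\phi(r^2)=\epsilon(\epsilon-\lambda)\ne0$. Thus $\alpha^2$ is unique and $y^2=0$. Evaluating $\phi$ at $y^2$ gives the newest coefficient, and the equation $y^2=0$ then gives the next iterate:

$$\alpha^2_2=\frac{\lambda^2}{\epsilon(\epsilon-\lambda)},\qquad x^3=\Big(0,\ \frac{s^2(1-\lambda^2/\epsilon)}{1-\lambda}\Big).$$

**The restriction on the memory cannot be removed.** For every $h$ we have $\epsilon=O(s)$, so $|\alpha_2^2|\to\infty$ as $s\to0$. The uniform bound in Theorem 4.1(ii) therefore fails along almost every direction.

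**The exceptional set cannot be removed.** For $h=0$, the iterate $x^3$ tends to
$$\Big(0,\ \frac{\lambda-1}{\lambda(\lambda+2)}\Big)\approx(0,\,1.89)$$
as $s\to0$. So the run leaves the unit ball from arbitrarily close starts. Now append $m$ coordinates on which $H$ acts linearly, with distinct eigenvalues in $(0,1)$. The enlarged mapping has $\nu=m+1$ and satisfies all hypotheses of Theorem 4.1. Runs that start in the original plane are unchanged.

## 7 Conclusions

Under Assumption 2.1, for memory $m<\nu$ and nearby starting points outside a thin cusp, Anderson acceleration keeps its coefficients bounded and converges without restarts, regularization or safeguards. Combined with active manifold identification, this gives local convergence theorems for nonsmooth algorithms whose hypotheses involve only the problem, the parameters and the starting point.

We have not tried to optimize the radius $t_0$ or the exponent $\kappa$, and the proof gives very small values for both. We also leave open whether generic starts converge when $m\ge\nu$ and $H$ is not locally affine.
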